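# CUI Decomposition: A One-Pass Proof of the Representation Theorem for CUI Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the representation theorem of Engel and Wellman for networks of conditional utility independence (CUI). The theorem decomposes a utility function over the nodes of a network and their parents and, in its strongest form, over the cliques of the network. The original proof reaches the cliques through a recursive algorithm on subnetworks. We obtain them by applying one classical identity per attribute, in any order. We also bound the size of the representation, and show that a clique representation can be had without constructing a network.

## 1. Introduction

A decision maker who maximizes expected utility needs a utility function, and a function of many attributes is too large to assess directly. Multiattribute utility theory therefore looks for independence conditions under which the function can be assembled from pieces with few arguments (Keeney & Raiffa, 1976). For conditional additive independence, the pieces correspond to the cliques of a graph (Bacchus & Grove, 1995).

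Engel and Wellman (2008) obtained a comparable result for the weaker, asymmetric notion of *conditional utility independence*. Their theorem has three parts:

- One CUI condition per attribute yields a directed acyclic network (their Propositions 1 and 2).
- Utility is a sum of products of functions that each involve a node and its parents (their Equation 10).
- Utility can be recovered from conditional utility functions over the cliques of the network (their Proposition 11).

We prove all three parts, as Propositions 1, 2 and 4. The last part gives the lowest dimension and carries the difficulty, and our main contribution is a proof of it in a few lines. We compare the argument with earlier ones in Sections 2.1 and 2.2.

## 2. Background

Let $S$ be a set of $n$ attributes with nonempty domains, finite or infinite, and let $U$ be a real-valued utility function on the product of these domains. Small letters denote attributes, capital letters denote sets of attributes, and primes or superscripts mark assignments. We fix an arbitrary reference outcome $S^0$, which gives attribute $x$ the value $x^0$.

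**Definition 1.** Let $S$ be the disjoint union of $\{x\}$, $Y$ and $Z$. We write $\mathrm{CUI}(Y,x)$ if there are functions $f$ and $g>0$ such that

$$U(x,Y,Z)=f(x,Z)+g(x,Z)\,U(x^0,Y,Z). \tag{1}$$

Two functions rank lotteries identically by expected value exactly when one is a positive affine transform of the other (von Neumann & Morgenstern, 1947). So (1) is the usual requirement that, for each value of $Z$, preferences among lotteries on $Y$ do not vary with $x$. The condition passes to subsets of $Y$, since $f$ and $g$ can be viewed as functions of additional arguments.

In a directed acyclic graph (DAG) on $S$, let $Pa(x)$ and $Dn(x)$ be the parents and the descendants of $x$, and put

$$N(x)=S\setminus(\{x\}\cup Pa(x)\cup Dn(x)).$$

Two nodes are *adjacent* if one is a parent of the other. A *clique* is a set of pairwise adjacent nodes, not necessarily maximal.

**Definition 2** (Engel & Wellman, 2008). A DAG on $S$ is a *CUI DAG* for $U$ if $\mathrm{CUI}(N(x),x)$ holds for every $x\in S$.

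**Definition 3.** A *conditional utility function*, or *factor*, with *scope* $K\subseteq S$ is a function obtained from $U$ by fixing the values of all attributes outside $K$.

### 2.1 Motivation

The original proof of the clique representation starts from the decomposition over nodes and parents, and rewrites the node data as factors. Whenever the scope of a factor is not a clique, the factor is decomposed again over an induced subnetwork, and the pieces are stored at other nodes. The resulting algorithm has three nested loops and keeps four attribute sets per factor. Its correctness is proved by a simultaneous induction on three invariants, which show that a clique is being built up (Engel & Wellman, 2008, Algorithm 1 and Appendix A.7).

We observe that cliques need not be built at all. The condition at $x$ lets us separate $x$ from $N(x)$ in all factors at once, and attributes that have been separated never meet again. After each condition has been used once, any two attributes that still share a factor are adjacent. This argument needs no subnetworks, no particular ordering, and no prior decomposition over nodes.

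### 2.2 Related Work

The theorem is due to Engel and Wellman (2008), as is the idea of describing a node by two assignments to its independent set. Theirs is the only earlier proof of the clique representation known to us. Our Proposition 1 replaces their construction procedure by a maximality argument. Our proof of Proposition 2 is their derivation, condensed to a telescoping sum.

Lemma 3 is the conditional form of a classical identity, which recovers a two-attribute utility function from three conditional utility functions (Keeney, 1971; Keeney & Raiffa, 1976, Chapter 5). Abbas (2010) expands a utility function one attribute at a time around two boundary values, and Leonelli and Smith (2017) use that expansion to compute expected utilities. Our proof is sequential in the same spirit. Their expansion, however, does not in general produce functions whose scopes are cliques.

In the additive setting, Bacchus and Grove (1995, Theorem 3.5) reach cliques by excluding nonadjacent pairs from the terms of a decomposition. We take the same view of cliques. Other directed decompositions rest on a subtractive notion of conditional utility (Brafman & Engel, 2009; Vassend, 2026), and so concern a different independence condition.

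## 3. CUI Networks

We first obtain a network from given conditions, and then decompose $U$ over its nodes. Section 4 does not depend on either result.

### 3.1 CUI DAG

**Proposition 1.** *Suppose that for each $x\in S$ we are given $P(x)\subseteq S\setminus\{x\}$ such that $\mathrm{CUI}(S\setminus(\{x\}\cup P(x)),x)$. Then $U$ has a CUI DAG with $Pa(x)\subseteq P(x)$ for all $x$.*

*Proof.* Take a maximal acyclic subset of the arcs $\{y\to x : y\in P(x)\}$. If $y\in P(x)$ is not a parent of $x$, then adding $y\to x$ would close a cycle, so $y\in Dn(x)$. Hence $N(x)\subseteq S\setminus(\{x\}\cup P(x))$, which gives $\mathrm{CUI}(N(x),x)$. □

### 3.2 CUI Decomposition

Given a CUI DAG, take the functions $f,g$ in (1) for the condition $\mathrm{CUI}(N(x),x)$, and set the descendants of $x$ to their reference values. This leaves functions $f_x$ and $g_x>0$ of $x$ and $Pa(x)$ alone.

**Proposition 2.** *For any ordering $x_1,\dots,x_n$ of a CUI DAG in which children precede parents,*

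$$U=\sum_{i=1}^{n} f_{x_i}\prod_{j<i}g_{x_j}\;+\;U(S^0)\prod_{j=1}^{n}g_{x_j}. \tag{2}$$

*Proof.* Let $U_i$ be $U$ with $x_1,\dots,x_i$ at their reference values. The descendants of $x_i$ precede it and its parents follow it, so (1) gives $U_{i-1}-g_{x_i}U_i=f_{x_i}$. Multiply by $\prod_{j<i}g_{x_j}$ and sum over $i$. The left side telescopes, with $U_0=U$ and $U_n=U(S^0)$. □

For the DAG of Proposition 1, each function $f_x$ or $g_x$ has at most $\max_y|P(y)|+1$ arguments.

## 4. Clique Representation

Our only tool is the following interpolation identity.

**Lemma 3.** *Assume $\mathrm{CUI}(Y,x)$, and fix an assignment $Z'$ to the remaining attributes. Choose assignments $Y^1,Y^2$ with $U(x^0,Y^1,Z')\ne U(x^0,Y^2,Z')$, or arbitrary ones if there is no such pair. Then, reading $0/0$ as $0$,*

$$U(x,Y,Z')=(1-\lambda)\,U(x,Y^1,Z')+\lambda\,U(x,Y^2,Z'),\qquad
\lambda=\frac{U(x^0,Y,Z')-U(x^0,Y^1,Z')}{U(x^0,Y^2,Z')-U(x^0,Y^1,Z')}. \tag{3}$$

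*Proof.* At $x=x^0$ the identity holds by the choice of $\lambda$. (If the denominator vanishes, the three utilities are equal.) By (1), moving from $x^0$ to any other value applies one affine map to all three utilities, and affine maps preserve combinations whose weights sum to one. □

We call $Y^1,Y^2$ *anchors*. Given a CUI DAG, consider a factor whose scope $K$ contains $x$. Substitute its fixed values into (3), with $Y=N(x)$. This expresses the factor in terms of

- a *reference factor* $U(x^0,Y,Z)$, with scope $K\setminus\{x\}$, and
- *anchored factors* $U(x,Y^j,Z)$, one for each anchor used, with scope $K\setminus N(x)$.

The remaining terms $U(x^0,Y^j,Z)$ are values of the anchored factors. We call this operation a *split at $x$*. The split has *fixed anchors* if it uses the same pair for all values of $Z$ that occur in the factor. A collection of factors *represents* $U$ if $U$ can be computed from it by repeated use of (3).

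**Proposition 4.** *Let $G$ be a CUI DAG for $U$.*

*(a) $U$ is represented by factors whose scopes are cliques of $G$. They are obtained by splitting at each attribute in turn, in any order.*

*(b) If children are taken before parents and the splits have fixed anchors, then at most $2^{|C|}$ of these factors have any given scope $C$.*

*Proof.* (a) Start with the single factor $U$ and visit each attribute once. When visiting $x$, split every factor whose scope contains $x$. (A factor whose scope is already disjoint from $N(x)$ may be left alone.) Now no scope contains both $x$ and a member of $N(x)$. This remains true afterwards, because splits never enlarge scopes.

Hence, if two attributes share a scope at the end, each is a parent or a descendant of the other. Since $G$ is acyclic, they cannot both be descendants of each other. So they are adjacent.

(b) Follow a chain of splits from $U$ to a final factor with scope $C$. Suppose the chain takes an anchored factor at $x$. The descendants of $x$ have already been visited, so every unvisited attribute left in the scope is a parent of $x$. A split at a parent of $x$ does not remove $x$, and therefore $x\in C$.

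Thus a split at $x\notin C$ forces the chain to take the reference factor. A split at $x\in C$ allows only the two anchored factors, since the reference factor omits $x$. There are therefore at most $2^{|C|}$ such chains. □

### 4.1 Discussion

Part (a) is Proposition 11 of Engel and Wellman, with no added hypothesis. Part (b) shows that the representation is compact, since the number of factors does not depend on the sizes of the domains. It makes precise their remark that this number is exponential in the depth of nesting.

The assumption in (b) is also made in the original construction. Their Section 5.1 calls for two assignments that are not indifferent, and their Algorithm 1 keeps these assignments fixed within each factor. Any anchors that serve that algorithm serve our pass, because the pass, taken children first, can perform exactly its eliminations. In their notation, $A\cup\{x_j\}$ is the set of attributes at which a chain has taken an anchored factor, and $Q$ is the unvisited part of the scope.

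Fixed anchors exist at $x$ whenever some attribute in $N(x)$ has two values that are never indifferent, all else being equal. Without some assumption of this kind, no bound like (b) is possible.

**Proposition 5.** *There is a DAG on three attributes which, for every $m$, is a CUI DAG for a utility function that cannot be determined from the DAG and fewer than $m$ clique factors.*

The proof of Proposition 4(a) uses the graph only in its last step. We can therefore apply it directly to the given conditions.

**Proposition 6.** *Under the hypothesis of Proposition 1, $U$ is represented by factors in whose scopes any two distinct attributes $x,y$ satisfy both $y\in P(x)$ and $x\in P(y)$. With fixed anchors, at most $3^n$ factors are needed.*

This can improve on the network. For three attributes with $P(a)=\{c\}$, $P(b)=\{a\}$ and $P(c)=\{b\}$, Proposition 1 gives a DAG with two arcs, whereas Proposition 6 gives factors of at most one attribute each.

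### 4.2 Example

Consider the four-attribute example of Engel and Wellman (2008, Section 7.2). Its arcs are $d\to b$, $d\to c$, $b\to a$ and $c\to a$, so $N(a)=\{d\}$, $N(b)=\{c\}$, $N(c)=\{b\}$ and $N(d)=\emptyset$. Table 1 traces the pass with fixed anchors. The visits to $c$ and $d$ require no splits, and $U$ is represented by nine factors of two attributes each.

| Stage | Scopes of the factors |
|---|---|
| Start | $abcd$ |
| After $a$ | $bcd,\ 2\times abc$ |
| After $b$ | $cd,\ 2\times bd,\ 2\times ac,\ 4\times ab$ |

Table 1: One pass over a four-attribute network.

## 5. Conclusions

The representation theorem for CUI networks follows from three short arguments. A maximal acyclic set of arcs gives the network, a telescoping sum gives the decomposition over nodes, and one pass of an interpolation identity gives the representation over cliques. The last argument also shows that two attributes need to be assessed together only when each belongs to the conditioning set of the other.

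## Appendix A. Proofs

### A.1 Proposition 5

*Proof.* Let $x,y,z$ range over $\{1,\dots,m\}$, and take the arcs $z\to x$ and $z\to y$. Writing $[\cdot]$ for an indicator, let

$$U=[x=z]+[y=z]+k(z)\,[x=z]\,[y=z],$$

where $k(1),\dots,k(m)$ are positive. For fixed $x$ and $z$, this is a positive affine transform of $[y=z]$, so $\mathrm{CUI}(\{y\},x)$ holds. By symmetry $\mathrm{CUI}(\{x\},y)$ holds, and $N(z)$ is empty. The graph is therefore a CUI DAG for every choice of $k$.

A clique factor fixes $x$ or $y$. It thus covers at most one outcome with $x=y=z$, and depends on at most one of the numbers $k(i)$. Given fewer than $m$ clique factors, some $k(i)$ affects none of them. Changing that number changes $U$ and leaves these factors unchanged. □

### A.2 Proposition 6

*Proof.* Put $N(x)=S\setminus(\{x\}\cup P(x))$. Lemma 3 applies with $Y=N(x)$, so we can run the pass of Proposition 4(a). At the end, no scope contains both $x$ and a member of $N(x)$, for any $x$. This is the stated condition. With fixed anchors, each of the $n$ visits at most triples the number of factors. □
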